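\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Df}{\mathcal{D}}
\newcommand{\Lf}{\mathcal{L}}
\newcommand{\Kc}{\mathcal{K}}
\newcommand{\GL}{\mathrm{GL}}
\DeclareMathOperator{\diag}{diag}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{Almost Every Sheaf Is Optimal:\\ The Neural Tangent Kernels of Sheaf Convolutional Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sheaf convolutional networks extend graph convolutional networks by passing messages through linear maps attached to the edges. Two basic design questions about them have remained open: which sheaf is best for a given graph, and which kernels their neural tangent kernels can approximate. We answer both, for smooth activations and tunable stalk matrices. On every connected graph and in every stalk dimension $k\ge2$, almost every sheaf is optimal: by varying only its $k\times k$ stalk matrices and its depth, a network on that sheaf approximates the tangent kernel of any network on any other sheaf of that stalk dimension. As $k$ grows, the limits are exactly the continuous positive semidefinite kernels that depend only on inner products of features. Depth cannot replace stalk dimension, which bounds the tree tensor rank of the kernel. On $N$ nodes the determinant kernel needs $k=2^{\Theta(N)}$, and learning the orientation of a frame by tangent kernel regression needs $\Omega(1.88^N/k)$ examples, whatever the sheaf, depth and activation.
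\end{abstract}

\section{Introduction}

Sheaf convolutional networks \cite{hansen} replace the scalar edge weights of a graph convolutional network (GCN) by linear maps between small vector spaces called stalks. A layer applies one stalk matrix at all nodes, takes a step of sheaf diffusion, mixes the channels and applies a nonlinearity. This freedom creates a design problem, since data seldom come with a sheaf.

Most theory approaches the problem through the global sections, the signals that survive prolonged diffusion. Bodnar et al.\ \cite{bodnar} compare families of sheaves by the classes that these signals can separate. Recent work refines this picture by index theory \cite{dong} and by representation theory \cite{donmez}. A network, however, interleaves diffusion with stalk matrices and nonlinearities, and these criteria do not determine what it can learn.

At infinite width, learning by gradient descent is governed by the neural tangent kernel \cite{jacot,du}. Gebhart \cite{gebhart} introduced this kernel for sheaf networks and left two questions open. Which sheaves are optimal for a given graph? And which kernels, beyond those built from diffusion, can tangent kernels be made to approximate? The closest answers we know of concern other architectures. Khalafi, Sihag and Ribeiro \cite{khalafi} choose the shift operator of a shallow graph network to improve the alignment of its kernel with the data. Simon, Anand and DeWeese \cite{simon} realize every dot-product kernel that is positive semidefinite on all spheres, by designing the activation of a fully connected network.

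In this paper we answer both questions, with the activation fixed in advance. First, a generic sheaf can undo its own diffusion and then imitate any other linear operator (Theorem~\ref{thm:control}). Consequently almost all sheaves of a given stalk dimension produce the same closed set of tangent kernels, and this set contains the kernels of every other sheaf of that dimension (Theorem~\ref{thm:optimal}). Second, when the stalk dimension may grow, the only constraints on the kernel are continuity, positivity and the rotational symmetry of Gaussian initialization (Theorem~\ref{thm:universal}). Third, we determine within a factor of $N$ and a choice of flattening how much stalk dimension a natural family of kernels requires (Theorem~\ref{thm:rank}). The same structure gives an exponential sample lower bound for a single explicit target, even when the architecture is designed for that target (Theorem~\ref{thm:samples}).

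Several of our tools have earlier sources. Studying a matrix semigroup through its action on flags is the method of San Martin and Tonelli \cite{sanmartin}; see also \cite{dossantos}. Extracting nilpotent directions by conjugation goes back to Jurdjevic and Kupka \cite{jurdjevic}. Linearizing an activation at small scale is standard for deep narrow networks \cite{kidger}. Hermite expansions of compositional kernels and their branching structure appear in \cite{daniely,liang}. Flattening ranks are a classical tool for noncommutative circuits \cite{nisan,lagarde} and for the expressivity of finite networks \cite{cohen}. In \cite{cohen} the rank is controlled by the number of channels, whereas here that number is infinite.

\subsection{Notation}
Throughout, $G=(V,E)$ is a connected simple graph with $N\ge2$ nodes, $k\ge2$, and $n=Nk$. We write $M_n$ for the real $n\times n$ matrices, $\GL_n^+$ for those of positive determinant, and $E_{ab}$ for matrix units. The symbols $\odot$ and $\otimes$ denote entrywise and tensor products. For $B\in M_k$ we put $\hat B=I_N\otimes B$. The letter $c$ denotes an absolute constant, and $c_\sigma$ a constant depending only on the activation.

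\section{Sheaf Neural Networks}

We first fix the architecture, and then state the linear result on which the optimality theorem rests.

\subsection{Cellular Sheaves}
A \emph{sheaf} $\Fc$ of stalk dimension $k$ attaches a copy of $\R^k$ to each node and edge, and a restriction map $\Fc_{v,e}\in M_k$ to each incident pair. On an edge $e$ oriented from $u$ to $v$, the coboundary of $x\in\R^N\otimes\R^k$ is $(\delta x)_e=\Fc_{v,e}x_v-\Fc_{u,e}x_u$. The Laplacian is $\Lf=\delta^\top\delta\in M_n$, and its kernel is the space of global sections. ``Almost every sheaf'' refers to Lebesgue measure on the restriction maps.

\subsection{Diffusion and Sheaf Convolutional Networks}
For a step size $\alpha>0$, the diffusion operator is $\Df=I-\alpha\Lf$. An input is a signal $X\in\R^{N\times d}$ with rows $x_v$ and any number $d$ of channels. We lift it to $\tilde X\in\R^{n\times(d+1)}$. Over the node $v$, the first row of $\tilde X$ is $(x_v,0)$, the second is $(0,\dots,0,1)$, and the others vanish. The constant channel is the only bias in the model.

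\begin{definition}
Let $A_1,\dots,A_L\in M_n$. The \emph{dense network} with these matrices and activation $\sigma$ is
\[
Z_1=A_1\tilde XW_1,\qquad Z_{l+1}=d_l^{-1/2}A_{l+1}\sigma(Z_l)W_{l+1},
\]
where $Z_l$ has $d_l$ channels and $d_L=1$. Its output is $RZ_L\in\R^N$, where $R$ reads the first coordinate of each stalk. It is a \emph{network on $\Fc$} if $A_l=\Df\hat B_l$ for some \emph{stalk matrices} $B_l\in M_k$.
\end{definition}

Networks on $\Fc$ are built from the layers of \cite{hansen,gebhart}. Dense networks form the comparison class. They include networks that use a different graph on $V$, a different sheaf and a different spectral filter in every layer.

We call $\sigma$ \emph{smooth} if it is real analytic and nonlinear, $\sigma'$ is bounded, $\sigma(0)=0$ and $\sigma'(0)\neq0$. Examples are tanh, erf, GELU and SiLU.

\subsection{Controllable Sheaves}
The linear maps obtainable from $T$ steps of diffusion form the set
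\[
S_T=\{\hat B_T\Df\hat B_{T-1}\cdots\Df\hat B_0:\ B_0,\dots,B_T\in\GL_k\}.
\]
We call $\Fc$ \emph{controllable in $T$ steps} if $\GL_n^+\subseteq S_T$, and \emph{controllable} if this holds for some $T$.

\begin{theorem}\label{thm:control}
\leavevmode
\begin{enumerate}
\item[(a)] A sheaf is controllable if and only if some $S_T$ has nonempty interior in $M_n$.
\item[(b)] For every $\alpha>0$, almost every sheaf is controllable.
\item[(c)] For almost every sheaf there is $\alpha_0>0$ such that, for all $0<\alpha<\alpha_0$, it is controllable in at most $ck^4N^2$ steps.
\end{enumerate}
\end{theorem}

The difficulty in (a) is that $\Df^{-1}$ is not available, and open semigroups of matrices can be far from groups. The proof uses the symmetry of $\Df$ together with stalk matrices of negative determinant. Since $S_T$ has $(T+1)k^2$ parameters, controllability forces $T+1\ge N^2$. The dependence on $N$ in (c) is therefore optimal. All proofs are in the appendices.

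\section{Neural Tangent Kernels}

As in \cite{gebhart}, the weights $W_l$ are standard Gaussian at initialization and are trained, while the sheaf and stalk matrices belong to the architecture. At infinite width one has the standard recursion \cite{du,yang}, which starts from $\Sigma_1=\Theta_1=A_1\tilde X\tilde X'^\top A_1^\top$ and continues by
\begin{equation}\label{eq:ntk}
\Sigma_{l+1}=A_{l+1}H_lA_{l+1}^\top,\qquad
\Theta_{l+1}=\Sigma_{l+1}+A_{l+1}(\dot H_l\odot\Theta_l)A_{l+1}^\top .
\end{equation}
Here $H_l=\E[\sigma(z)\sigma(z')^\top]$ and $\dot H_l=\E[\sigma'(z)\sigma'(z')^\top]$. The pair $(z,z')$ is centered Gaussian with covariances $\Sigma_l(X,X)$ and $\Sigma_l(X',X')$ and cross-covariance $\Sigma_l(X,X')$. The \emph{tangent kernel} is the $N\times N$ matrix $\Theta(X,X')=R\Theta_LR^\top$. Summing the outputs over nodes gives the \emph{pooled kernel} $\theta=\mathbf 1^\top\Theta\mathbf 1$.

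We work directly with \eqref{eq:ntk}. The closed form in \cite{gebhart} replaces the conjugation in the last term by an entrywise product with $\Df\Df^\top$. The two differ already for linear activations, and we do not use that form.

\begin{definition}
A kernel $K(X,X')\in M_N$ is \emph{admissible} if it is a continuous function of the joint Gram matrix of the $2N$ rows of $X$ and $X'$, and the block matrix $(K(X_i,X_j))_{i,j}$ is positive semidefinite for all $d$ and all finite families $X_i\in\R^{N\times d}$. Limits of kernels are taken uniformly on bounded sets of joint Gram matrices.
\end{definition}

In particular, our approximations are uniform in the number of input channels. Tangent kernels with smooth activation are admissible by the Schur product theorem, and so are their limits. Let $\Kc(\Fc)$ be the closure of the set of tangent kernels of networks on $\Fc$, of all depths. Let $\Kc_k$ be the corresponding closure for dense networks of stalk dimension $k$.

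\subsection{Optimal Sheaves}

\begin{theorem}\label{thm:optimal}
Let $\sigma$ be smooth, and let $\Fc$ be controllable in $T$ steps. The tangent kernel of any dense network of depth $L$ and the same stalk dimension is a limit of tangent kernels of networks on $\Fc$ of depth $(T+1)L$. Hence, for every $\alpha>0$ and $k\ge2$,
\[
\Kc(\Fc)=\Kc_k\quad\text{for almost every sheaf $\Fc$ of stalk dimension $k$.}
\]
\end{theorem}

Consider any measure of performance that is continuous in the kernel, such as the risk of ridge regression on bounded data. A sheaf drawn at random before the task is known has, almost surely, the same infimum over depths and stalk matrices as the best sheaf of its stalk dimension chosen for that task. The exceptional null set does not depend on the task.

\subsection{The Realizable Kernels}

\begin{theorem}\label{thm:universal}
Let $\sigma$ be smooth. A kernel is a limit of tangent kernels of sheaf convolutional networks on $G$ if and only if it is admissible. Moreover, given an admissible kernel, a bounded set and an accuracy, almost every sheaf of each sufficiently large stalk dimension carries a network achieving that accuracy.
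\end{theorem}

Every admissible kernel can also be approximated with ReLU, or with one stalk matrix shared by all layers, if we use direct sums of copies of a generic sheaf (Remark~\ref{rem:variants}).

\subsection{Stalk Dimension as Tensor Rank}

The lower bounds in this subsection hold for every locally Lipschitz activation whose derivative grows at most polynomially, including ReLU.

For a tensor of order $m$ and a set $a$ of its legs, the \emph{flattening at $a$} is the matrix whose rows are indexed by the legs in $a$ and whose columns are indexed by the others. The tensor has \emph{tree rank at most $r$} if its legs are the leaves of a rooted binary tree such that the flattening at every node has rank at most $r$. Here a node is identified with the set of leaves below it. Scalars have tree rank at most one. For $\psi\in(\R^N)^{\otimes m}$, put
\[
K_\psi(X,X')=\langle\psi,(XX'^\top)^{\otimes m}\psi\rangle .
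\]

\begin{proposition}\label{prop:tree}
Fix a dense network of stalk dimension $k$ and a Gram matrix $\Gamma$. There are countably many tensors $\psi_\nu$, each of tree rank at most $Nk$, such that $\theta(X,X')=\sum_\nu K_{\psi_\nu}(X,X')$ whenever $XX^\top=X'X'^\top=\Gamma$.
\end{proposition}

Let $k(\psi)$ be the least $k\ge2$ for which $K_\psi$ is a limit of pooled kernels of dense networks of stalk dimension $k$. For smooth $\sigma$, Theorem~\ref{thm:optimal} shows that sheaf networks give the same number.

\begin{theorem}\label{thm:rank}
Let $\psi\ne0$ be a symmetric or antisymmetric tensor of order $m\ge2$, and let $r_j$ be the rank of its flattening at $j$ legs. Then
\[
\frac1N\min_{m/3\le j\le 2m/3}r_j\ \le\ k(\psi)\ \le\ c_\sigma\max_j r_j ,
\]
where the upper bound assumes that $\sigma$ is smooth.
\end{theorem}

The symmetrization of $e_1^{\otimes q}\otimes e_2^{\otimes q}$ has $r_j=\min(j,2q-j)+1$. So no fixed stalk dimension is universal, even on a single edge. The determinant kernel $\det(XX'^\top)$, used to compare subspaces \cite{wolf}, and the permanent kernel $\operatorname{per}(XX'^\top)$ both have $m=N$ and $r_j=\binom Nj$. For smooth activations they satisfy
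\[
\frac1N\binom N{\lceil N/3\rceil}\le k(\psi)\le c_\sigma\binom N{\lfloor N/2\rfloor},
\]
and the left side is $\Omega(1.88^N)$.

For the determinant, the obstruction also limits learning. Given training points $X_1,\dots,X_s$ with labels $y$ and kernel matrix $\mathsf K=(\theta(X_i,X_j))$, a \emph{spectral predictor} is $\hat f=\sum_i\gamma_i\theta(X_i,\cdot)$ with $\gamma=\varphi(\mathsf K)y$, where $\varphi(t)\ge0$ and $t\varphi(t)\le1$ for $t\ge0$. This covers ridge regression, minimum-norm interpolation, and the mean output of gradient flow on the square loss at any time.

\begin{theorem}\label{thm:samples}
Take any dense network of stalk dimension $k$, and any training points $X_1,\dots,X_s\in O(N)$ labeled by their determinants. For $X$ uniform on $O(N)$, every spectral predictor satisfies
\[
\E\big(\hat f(X)-\det X\big)^2\ \ge\ 1-\frac{2sNk}{\binom N{\lceil N/3\rceil}} .
\]
In contrast, for smooth $\sigma$ and almost every sheaf of stalk dimension $k\ge c_\sigma2^N$, there are networks whose interpolating predictor has arbitrarily small error after one example.
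\end{theorem}

\section{Discussion}

\subsection{Relationship to Graph Convolutional Networks}
For a GCN, and for a constant sheaf of any stalk dimension, $\Df$ commutes with all stalk matrices. Then $S_T$ consists only of the matrices $\Df^T\hat B$. The same is true of every sheaf with one-dimensional stalks, so Theorem~\ref{thm:control} needs $k\ge2$. The gain from sheaves in our results comes from the failure of this commutation. An earlier sign of it is the observation in \cite{bodnar} that stalk matrices can increase the sheaf Dirichlet energy.

\subsection{Oversmoothing}
Tangent kernels of deep GCNs degenerate \cite{huang}, and a rich space of global sections is often proposed as the remedy. With tunable stalk matrices it is not needed. If $G$ contains a cycle, almost every sheaf has no nonzero global section. Yet almost every sheaf is controllable, and controllability in $T$ steps implies controllability in $qT$ steps for all $q\geq1$. Every kernel in $\Kc_k$ is therefore approximated at arbitrarily large depths.

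\subsection{Relationship to Diffusion Kernels}
For any $M\in M_N$, the kernel $MXX'^\top M^\top$ comes from a dense network of depth one. Almost every sheaf with two-dimensional stalks thus approximates the composition of the inner product with any kernel on the nodes, including all those of \cite{smola}. For small steps, depth $O(N^2)$ suffices. With larger stalks, Theorem~\ref{thm:universal} covers the infinite-width kernel of any other architecture, provided that kernel is admissible.

\subsection{Influence of the Stalk Dimension}
Lower bounds for kernel methods usually exhibit many nearly orthogonal targets, often the orbit of one target under the symmetries of training \cite{abbe}. Under permutations of nodes and orthogonal changes of channels, the orbit of $\det$ is only $\{\pm\det\}$. An admissible kernel learns it from one example. Theorem~\ref{thm:samples} therefore identifies an obstruction beyond symmetry, set by the number of rows that share each weight matrix.

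\subsection{Limitations}
Our results concern signals on a fixed graph, with the width sent to infinity first. They do not cover sheaves computed from the hidden features. The stalk matrices depend on the target kernel and may be badly conditioned, so learning the sheaf may still save depth or precision. We give no bound on $T$ for a general step size, and no lower bound on $\alpha_0$. The equality $\Kc(\Fc)=\Kc_k$ is not claimed for ReLU.

\appendix

\section{Proof of Theorem~\ref{thm:control}}

We have $S_TS_{T'}=S_{T+T'}$. Each $S_T$ is closed under nonzero scalar multiples and, since $\Df$ is symmetric, under transposition.

\begin{lemma}\label{lem:local}
If $I$ is an interior point of $S_{T_0}$, then $\GL_n^+\subseteq S_T$ for some $T\le ck^2T_0$.
\end{lemma}

\begin{proof}
For $a\ne b$ and $M\in M_N$, the matrix $I+\epsilon M\otimes E_{ab}$ lies in $S_{T_0}$ for small $\epsilon>0$. Conjugation by a diagonal $\hat B$ removes $\epsilon$. So $S_{T_0}$ contains every block transvection $I+M\otimes E_{ab}$. It suffices to write each matrix of determinant one as a product of $O(k^2)$ of these.

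View the matrix as a $k\times k$ array of $N\times N$ blocks. Its first block column has rank $N$, so adding multiples of the other block rows makes the $(2,1)$ block invertible. One more operation makes the $(1,1)$ block equal to $I$, and we clear its row and column. Repeating this, we reach $\diag(I,\dots,I,A)$ with $\det A=1$. Every such $A$ is a commutator $UVU^{-1}V^{-1}$ of invertible real matrices \cite{thompson}, and
\[
\diag(I,A)=\diag(U^{-1},U)\,\diag(V^{-1},V)\,\diag(VU,(VU)^{-1}).
\]
Each factor is a product of at most six block transvections, by Whitehead's lemma.
\end{proof}

\subsection*{Part (a)}
Necessity is clear. Suppose that some $S_T$ has nonempty interior. Then $T\ge1$ and $\Df$ is invertible. Put $S=\bigcup_TS_T$ and $O=\bigcup_T\operatorname{int}S_T$. The set $O$ is open, nonempty and closed under transposition, and $SOS\subseteq O$. By Lemma~\ref{lem:local}, it suffices to prove $I\in O$.

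Let $\Pi=I_N\otimes E_{11}$. The set $O$ contains a positive definite matrix $gg^\top$. After a small symmetric perturbation we obtain $P\in O$ with eigenvalues $\lambda_1>\dots>\lambda_n>0$ and orthonormal eigenvectors $v_i$ satisfying $v_n^\top\Pi v_1\ne0$. The last condition is generic because $\Pi$ is not scalar. From now on we write matrices in the basis $(v_i)$.

Let $V_j=\operatorname{span}(v_1,\dots,v_j)$, and let $x_0$ be the complete flag $(V_j)_j$. Two flags are \emph{adjacent} if they differ in at most one subspace. For every unit lower triangular matrix $U_-$,
\begin{equation}\label{eq:contract}
P^mU_-P^{-m}\to I\qquad(m\to\infty).
\end{equation}

\paragraph{Step 1: the closure of $Sx_0$ contains every flag adjacent to $x_0$.}
Fix $1\le j<n$. The space $V_j$ is not invariant under the orthogonal projection $\Pi$. Hence the compression of $\Pi$ to $V_j$ has an eigenvalue $\beta\in(0,1)$. The matrix $I-\Pi/\beta$ belongs to $S_0$. So $g=(I-\Pi/\beta)P$ lies in $O$, and its $j$th leading principal minor vanishes.

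We may perturb $g$ within $O$ so that this is the only leading principal minor that vanishes. To see this, write the top left $j\times j$ block as $YZ^\top$ with $Y,Z\in\R^{j\times(j-1)}$, and leave the other entries free. Every other leading minor is a polynomial in these parameters. It is not identically zero, since it is nonzero at the permutation matrix $w$ of the transposition $(j\ j{+}1)$.

The Bruhat decomposition now gives $g=U_-wU$, with $U_-$ unit lower triangular and $U$ upper triangular, because $w$ is the only permutation with this pattern of vanishing minors. For small $|\epsilon|$, the matrix $g_\epsilon=U_-(w+\epsilon E_{jj})U$ lies in $O$. Fix $t\in\R$ and take $\epsilon=t(\lambda_{j+1}/\lambda_j)^m$. Then $P^m(w+\epsilon E_{jj})x_0$ is the flag obtained from $x_0$ by replacing $V_j$ with $V_{j-1}+\R(v_{j+1}+tv_j)$. By \eqref{eq:contract}, $P^mg_\epsilon x_0$ converges to this flag. As $j$ and $t$ vary we obtain all flags adjacent to and distinct from $x_0$.

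\paragraph{Step 2: $S$ acts transitively on flags.}
Translating Step 1 by $S$ shows that $\overline{Sx_0}$ contains all flags adjacent to a point of $Sx_0$. The same holds for a point $y$ of the closure: write $y=\lim h_iy$ with $h_i\to I$ and $h_iy\in Sx_0$, and note that $h_i$ preserves adjacency. Any two flags are joined by a chain of adjacent flags, so $Sx_0$ is dense.

Let $y$ be any flag. The open set $O^{-1}y$ meets $Sx_0$, so $y\in Sx_0$. The open set $Oy$ contains a flag $U_-x_0$, since such flags are dense. By \eqref{eq:contract}, $P^mU_-x_0$ eventually lies in $O^{-1}x_0$, which is a neighborhood of $x_0$ because $Px_0=x_0$. Hence $x_0\in Sy$.

\paragraph{Step 3: $I\in O$.}
Let $\pi$ be the cyclic shift of the basis. For $1\le i<n$, choose $a_i,b_i\in S$ with $a_ix_0=\pi^ix_0$ and $b_i\pi^ix_0=x_0$. Thus $a_i=\pi^iU_i$ and $b_i=U_i'\pi^{-i}$ with $U_i,U_i'$ upper triangular. Let $\Delta$ be the diagonal part of $\prod_iU_i'U_i$. For large $m$ we have $P|\Delta|^{-1/m}\in O$, and therefore
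\[
(\det P)^{-m}\,\big(P|\Delta|^{-1/m}\big)^m\prod_{i=1}^{n-1}b_iP^ma_i\ \in\ O .
\]
The product of the $n$ cyclic shifts of $P$ is $(\det P)I$. So this matrix is upper triangular with diagonal entries $\pm1$. Its square is a unipotent element $e^Z\in O$, with $Z$ nilpotent.

In a Jordan basis for $Z$, the matrix $Z-\epsilon^2Z^\top$ is diagonally conjugate to $\epsilon(Z-Z^\top)$. Taking $\epsilon$ small shows that $O$ contains a conjugate of a rotation. Rotations of finite order are dense in $SO(n)$, so $O$ contains an element of finite order. Hence $I\in O$. \qed

\subsection*{Part (c)}
For a unit vector $b\in\R^k$, put $\Pi_b=I_N\otimes bb^\top$, $\Pi_b^\perp=I-\Pi_b$ and $Y_b=\Pi_b\Lf\Pi_b^\perp$. Let $\mathfrak g$ be the Lie algebra generated by all $\hat B$ and all $Y_b$. We claim that $\mathfrak g=M_n$ for almost every sheaf. Linear independence of a fixed list of brackets is the nonvanishing of a polynomial in the restriction maps, so one example suffices.

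The adjoint representation of $\mathfrak{sl}_k$ is absolutely irreducible. Hence $\mathfrak g\cap(M_N\otimes\mathfrak{sl}_k)=\mathcal J\otimes\mathfrak{sl}_k$ for a subspace $\mathcal J\ni I_N$. The identity
\[
[M\otimes E_{12},\,M'\otimes(E_{11}-E_{22})]=-(MM'+M'M)\otimes E_{12}
\]
shows that $\mathcal J$ is closed under $M\circ M'=MM'+M'M$. Write $\Lf=\sum_{a,a'}\Lf^{aa'}\otimes E_{aa'}$. Each $Y_b$ lies in $M_N\otimes\mathfrak{sl}_k$. Taking $b=e_1$, $e_2$ and $(e_1+e_2)/\sqrt2$ shows that $\mathcal J$ contains $\Lf^{12}$, $\Lf^{21}$ and $\Lf^{11}-\Lf^{22}$.

Root a spanning tree of $G$. On the tree edge $e$ from a child $u$ to its parent $v$, set $\Fc_{u,e}=f_uE_{11}$ and $\Fc_{v,e}=E_{12}$. Set all other restriction maps to zero. Then $\Lf^{11}-\Lf^{22}$ is diagonal, and we choose the nonzero numbers $f_u$ to make its entries distinct. Its polynomials give $E_{uu}\in\mathcal J$ for every node $u$. On a tree edge, $E_{uu}\circ(E_{vv}\circ\Lf^{12})=-f_uE_{uv}$, and $\Lf^{21}$ similarly gives $E_{vu}$. Multiplying along paths gives $\mathcal J=M_N$. Finally, $M_N\otimes\mathfrak{sl}_k$ generates $\mathfrak{sl}_n$, and $I\in\mathfrak g$. This proves the claim.

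Fix a sheaf with $\mathfrak g=M_n$. Krener's accessibility theorem \cite{krener} gives $Y_1,\dots,Y_{n^2}$ among the generators such that $\Phi(t)=\prod_ie^{t_iY_i}$ is a local diffeomorphism at some $t^*$ with positive coordinates. The map $\Psi(t)=\Phi(t)\Phi(t^*)^{-1}$ is a product of $2n^2$ exponentials with nonzero times, and $\Psi(t^*)=I$.

The factors $e^{t\hat B}$ lie in $S_0$. For $t\ne0$, let $h=-(t/\alpha)\Pi_b+\Pi_b^\perp\in S_0$. Since $Y_b^2=0$,
\[
h\Df h^{-1}=e^{tY_b}-\alpha\big(\Pi_b\Lf\Pi_b+\Pi_b^\perp\Lf\Pi_b^\perp\big)+\frac{\alpha^2}{t}Y_b^\top .
\]
Replace each factor $e^{tY_b}$ of $\Psi$ by this element of $S_1$. The resulting map $\Psi_\alpha$ takes values in $S_{T_0}$ with $T_0\le2n^2$, and converges to $\Psi$ in $C^1$ near $t^*$ as $\alpha\to0$. For small $\alpha$ it therefore takes the value $I$ at a point where its differential is invertible. Lemma~\ref{lem:local} completes the proof. \qed

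\subsection*{Part (b)}
Changing the step size is equivalent to rescaling the restriction maps. So for the given $\alpha$, the proof of (c) supplies a sheaf for which the map
\[
(B_0,\dots,B_{T_0})\mapsto\hat B_{T_0}\Df\cdots\Df\hat B_0
\]
has a differential of rank $n^2$ at some tuple of invertible matrices. Keep that tuple fixed. A maximal minor of the Jacobian is then a nonzero polynomial in the restriction maps. Off its zero set, $S_{T_0}$ has nonempty interior, and (a) applies. \qed

\section{Proof of Theorem~\ref{thm:optimal}}

\begin{lemma}\label{lem:identity}
Let $\sigma$ be smooth, and replace it by the identity in some layers of a network. The resulting tangent kernel is a limit of tangent kernels of networks that use $\sigma$ everywhere and whose matrices are scalar multiples of the original ones.
\end{lemma}

\begin{proof}
Multiply $A_l$ by $\epsilon$ and $A_{l+1}$ by $1/(\epsilon\sigma'(0))$. In \eqref{eq:ntk}, this has the same effect on later layers as using $\sigma_\epsilon(t)=\sigma(\epsilon t)/(\epsilon\sigma'(0))$ in layer $l$. Put $\sigma_0(t)=t$. Both $\sigma_\epsilon$ and $\sigma_\epsilon'$ are jointly continuous in $(\epsilon,t)$, with $|\sigma_\epsilon(t)|\le c_\sigma|t|$ and $|\sigma'_\epsilon|\le c_\sigma$. By dominated convergence, the recursion is jointly continuous in $\epsilon$, the matrices and the joint Gram matrix of the inputs. This gives uniform convergence on bounded sets.
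\end{proof}

Fix a dense network. By the continuity just noted, we may assume that its matrices are invertible. We may also assume that each $\det A_l$ has the sign of $\det\Df$. Indeed, for $l=1,\dots,L-1$ in turn, we can exchange two rows of $A_l$ and the corresponding columns of $A_{l+1}$. In $A_L$ we can negate a row that $R$ does not read. Neither operation changes the kernel.

Now $\Df^{-1}A_l\in S_T$, so $A_l$ is a product of $T+1$ matrices $\Df\hat B$. Replace layer $l$ by these $T+1$ layers, with identity activations between them. After an identity activation, a layer with matrix $A$ sends $(\Sigma,\Theta)$ to $(A\Sigma A^\top,A(\Sigma+\Theta)A^\top)$. At the end of block $l$ the covariance is therefore $\Sigma_l$, and the tangent matrix $\Theta_l^*$ satisfies
\[
\Theta_1^*=(T+1)\Sigma_1,\qquad
\Theta^*_{l+1}=(T+1)\Sigma_{l+1}+A_{l+1}(\dot H_l\odot\Theta_l^*)A_{l+1}^\top .
\]
By induction, $\Theta_L^*=(T+1)\Theta_L$. Divide the last stalk matrix by $\sqrt{T+1}$ and apply Lemma~\ref{lem:identity}. This proves the first assertion. The second follows from Theorem~\ref{thm:control}(b) and the inclusion $\Kc(\Fc)\subseteq\Kc_k$. \qed

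\section{Proof of Theorem~\ref{thm:universal}}\label{app:universal}

Necessity was noted after the definition of admissibility. The sets $\Kc_k$ increase with $k$, by padding with zero rows. In view of Theorem~\ref{thm:optimal}, it suffices to approximate each admissible kernel by dense networks.

\subsection*{Operations on features}
A \emph{feature} is a map from signals to a real Hilbert space. A finite list $y=(y_i)$ of features has the Gram kernel $(\langle y_i(X),y_j(X')\rangle)_{i,j}$, and we identify lists with the same Gram kernel. Call $y$ \emph{realizable with $n$ rows} if its Gram kernel is a limit of kernels $A\Sigma_LA^\top$, where $A$ is any matrix and $\Sigma_L$ comes from a dense network with $n$ rows. Row counts are rounded up to multiples of $N$.

Linear combinations and limits preserve realizability. The list $(x_1,\dots,x_N,\xi)$, where $\xi$ is the unit vector in the constant channel, is realizable with $2N$ rows. We keep a constant unit feature $\xi$ in all intermediate lists.

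\emph{The Gram kernel of a list of $N$ features realizable with $Nk$ rows lies in $\Kc_k$.} To see this, absorb $A$ into $A_L$, so that $R\Sigma_LR^\top$ is close to the Gram kernel. Append $q$ layers with identity matrices and identity activations, and multiply the last matrix by $q^{-1/2}$. The tangent kernel becomes $R(\Sigma_L+\Theta_L/q)R^\top$. Now apply Lemma~\ref{lem:identity} and let $q\to\infty$.

Let $g$ be an isonormal Gaussian process on the Hilbert space, so that $\E[g(a)g(b)]=\langle a,b\rangle$. By \eqref{eq:ntk} and continuity, one more layer turns any $n$ linear combinations $z_i$ of a realizable list into the $L^2$-valued features $\sigma(g(z_i))$. Choose $p\ge2$ with $\sigma^{(p)}(0)\ne0$. As $\epsilon\to0$,
\[
\frac{\sigma(\epsilon t)}{\epsilon}\to\sigma'(0)t,\qquad
\epsilon^{-p}\sum_{i=0}^p(-1)^{p-i}\binom pi\sigma(i\epsilon t)\to\sigma^{(p)}(0)t^p .
\]
These expressions are bounded by $c_\sigma|t|$ and $c_\sigma|t|^p$, so they converge in Gaussian $L^2$, uniformly over bounded variances. By polarization, any $r$ features of the forms $g(z)$ and $g(z_1)\cdots g(z_p)$ are jointly realizable with $\max(n,c_\sigma r)$ rows. As $g$ is an isometry, the first form lets us retain old features. We can also adjoin new ones in four ways.

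\paragraph{Fresh constants.} The feature $g(\xi)^p-\E[g(\xi)^{p+1}]g(\xi)$ is nonzero, independent of the input, and orthogonal to every $g(z)$. After normalization it is a constant unit vector orthogonal to all values of all retained features.

\paragraph{Products.} Take fresh constants $\xi_1,\dots,\xi_{p-2}$, form $a\cdot b=g(\xi_1)\cdots g(\xi_{p-2})g(a)g(b)$ for any collection of pairs of old features, and discard the $\xi_i$. These products are orthogonal to the retained features. By Isserlis' formula,
\begin{equation}\label{eq:wick}
\langle a\cdot b,a'\cdot b'\rangle=\langle a,b\rangle\langle a',b'\rangle+\langle a,a'\rangle\langle b,b'\rangle+\langle a,b'\rangle\langle b,a'\rangle ,
\end{equation}
where primed features are evaluated at $X'$.

\paragraph{Tensor products.} Take fresh constants $\zeta_j$ and form $a^{(j)}=\zeta_j\cdot a$. By \eqref{eq:wick}, $\langle a^{(i)},a'^{(j)}\rangle=\delta_{ij}\langle a,a'\rangle$. Applying \eqref{eq:wick} again, any collection of products $a^{(1)}\cdot b^{(2)}$ has the Gram kernel of the corresponding tensors $a\otimes b$.

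\paragraph{Inner products.} By \eqref{eq:wick}, the features $J^{-1}\sum_{j=1}^Ja^{(j)}\cdot b^{(j)}$ have inner products $\langle a,b\rangle\langle a',b'\rangle+O(1/J)$. As $J\to\infty$ we obtain the features $\langle a,b\rangle\xi'$, with one common constant unit vector $\xi'$.

\medskip
The first three operations use at most $c_\sigma$ rows per feature involved. The last is a limit in which the number of rows grows, which we allow in the rest of this appendix.

\subsection*{Polynomial features}
Consider a list of the form
\begin{equation}\label{eq:poly}
y_v(X)=\bigoplus_{j=1}^J\ \sum_{u\in V^{m_j}}p_{v,j,u}(XX^\top)\,x_{u_1}\otimes\dots\otimes x_{u_{m_j}},\qquad v\in V,
\end{equation}
with polynomial coefficients $p_{v,j,u}$. First realize the alphabet consisting of the $x_v$, orthonormal constants $\zeta_1,\dots,\zeta_J$, the constant $\xi'$, and all $\langle x_u,x_v\rangle\xi'$. Repeated tensor products realize all words of a given length $q$ in this alphabet simultaneously. For large $q$, the feature
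\[
\sum_{j,u}p_{v,j,u}(XX^\top)\ \zeta_j\otimes x_{u_1}\otimes\dots\otimes x_{u_{m_j}}\otimes\xi'^{\otimes(q-m_j-1)}
\]
is a linear combination of words. These features have the same Gram kernel as \eqref{eq:poly}, which therefore lies in the closure of $\bigcup_k\Kc_k$.

\subsection*{Density}
Let $K$ be admissible and fix a bounded set of inputs. Multiply $K$ by $\chi(X)\chi(X')$, where $\chi$ is a compactly supported continuous function of the Frobenius norm that equals one on this set. Then $K$ is bounded and uniformly continuous in the joint Gram matrix.

Let $W\in\R^{d\times M}$ have independent $\mathcal N(0,1/M)$ entries. As $M\to\infty$, the joint Gram matrix of $(XW,X'W)$ converges in probability to that of $(X,X')$, uniformly on our set and in $d$. We may therefore fix $M$ so that $\E K(XW,X'W)$ is as close to $K$ as we wish.

Restrict $K$ to signals in $\R^{N\times M}$ and periodize it in both arguments. Use a cube that contains its support in the interior and is so large that $XW$ leaves it with negligible probability. The periodized kernel is continuous and positive semidefinite. Convolving both arguments with a Fej\'er kernel approximates it uniformly by a positive semidefinite trigonometric polynomial. The latter is a finite sum $\sum_jf_j(Y)f_j(Y')^\top$, with $\R^N$-valued trigonometric polynomials $f_j$. So $K$ is close to $\sum_j\E[f_j(XW)f_j(X'W)^\top]$.

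Each coordinate of $f_j(XW)$ is a linear combination of terms $\cos g(a)$ and $\sin g(a)$. Here $g(a)=\sqrt M\langle a,W\rangle$, and $a=\sum_vx_v\otimes\omega_v$ for fixed $\omega_v\in\R^M$. The assignments
\[
\cos g(a)\mapsto e^{-\|a\|^2/2}\bigoplus_{m\text{ even}}\frac{a^{\otimes m}}{\sqrt{m!}},\qquad
\sin g(a)\mapsto e^{-\|a\|^2/2}\bigoplus_{m\text{ odd}}\frac{a^{\otimes m}}{\sqrt{m!}}
\]
preserve inner products. On both sides these equal $e^{-(\|a\|^2+\|a'\|^2)/2}$ times $\cosh\langle a,a'\rangle$, $\sinh\langle a,a'\rangle$ or $0$. Truncate the sums, replace the exponential by a Taylor polynomial, and expand $(\R^M)^{\otimes m}$ in its standard basis. With uniformly small error, this gives a list of the form \eqref{eq:poly}. \qed

\begin{remark}\label{rem:variants}
\emph{A shared stalk matrix.} Given a network of depth $L$ on $\Fc$, use the sheaf $\Fc^{\oplus L}$. Let $B$ send copy $l-1$ to copy $l$, modulo $L$, by the matrix $B_l$. Since $\sigma(0)=0$, using $B$ in every layer gives the same tangent kernel.

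\emph{ReLU.} Take $\sigma'(0)=1/2$. On $\Fc\oplus\Fc$, keep preactivations in the form $(z,-z)$. The next stalk matrix can read either $\sigma(z)$ or $\sigma(z)-\sigma(-z)=z$. Since $\sigma'(z)+\sigma'(-z)=1$, this implements identity activations exactly in \eqref{eq:ntk}, and replaces Lemma~\ref{lem:identity}. The construction above only needs approximation of covariances, which are continuous for ReLU, followed by identity layers. A fresh constant is $|g(\xi)|$. Squares, and hence products with $p=2$, come from
\[
\lim_{\epsilon\to0}\lim_{J\to\infty}\frac1{J\epsilon^2}\sum_{j=1}^J\big(|g(\zeta_j+\epsilon z)|-|g(\zeta_j)|\big)=\frac{g(z)^2}{\sqrt{2\pi}}\quad\text{in }L^2 ,
\]
by the law of large numbers conditional on $g(z)$. The remaining steps are unchanged.
\end{remark}

\section{Proof of Proposition~\ref{prop:tree}}

Call a family $(\psi_1,\dots,\psi_n)$ of tensors of the same order \emph{narrow} if it has a binary tree with the following property: at each node, the column spaces of the $n$ flattenings together span a space of dimension at most $n$. Families of order zero or one are narrow. Applying a matrix in $M_n$ to a narrow family leaves it narrow.

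If $(\psi_i)$ and $(\psi_i')$ are narrow, so is $(\psi_i\otimes\psi_i')_i$. Indeed, join the two trees at a new root. The spaces at the old nodes do not grow, and the space at the root is spanned by $n$ tensors.

On signals with Gram matrix $\Gamma$, consider the kernels
\[
K_{ij}(X,X')=\sum_\nu\langle\psi_i^\nu,(XX'^\top)^{\otimes m_\nu}\psi_j^\nu\rangle ,
\]
where the sum runs over countably many narrow families and each $K_{ii}(X,X)$ is finite. The terms of $K_{ii}(X,X)$ are nonnegative, so Cauchy--Schwarz gives absolute convergence in general. This class contains $\Sigma_1$ and the constant positive semidefinite matrices. It is closed under $K\mapsto AKA^\top$, under entrywise products, and under countable sums with finite diagonal.

The variances $\Sigma_l(X,X)_{ii}$ depend only on $\Gamma$. Mehler's formula therefore gives
\[
H_l=\sum_{q\ge0}(h_qh_q^\top)\odot\Sigma_l^{\odot q}
\]
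with constant vectors $h_q\in\R^n$ of rescaled Hermite coefficients. A coordinate of zero variance contributes only to $h_0$. The same formula, with other coefficients, holds for $\dot H_l$. By induction on \eqref{eq:ntk}, all $\Sigma_l$ and $\Theta_l$ belong to the class. Pooling replaces each family by one linear combination of its members, which has tree rank at most $n$. \qed

\section{Proof of Theorem~\ref{thm:rank}}

\paragraph{Lower bound.} Normalize $\|\psi\|=1$, and suppose that a sequence of pooled kernels $\theta$ of stalk dimension $k$ converges to $K_\psi$. Restrict to signals with $\Gamma=I_N$. Then $C=XX'^\top$ ranges over all matrices of operator norm at most one, and we regard the kernels as functions of $C$.

By Proposition~\ref{prop:tree}, $t\mapsto\theta(tC)$ is a power series whose coefficients have absolute sum at most $\sum_\nu\|\psi_\nu\|^2=\theta(I)$. This is bounded along the sequence. By Vitali's theorem, the coefficients of $t^m$ converge:
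\[
\sum_{\nu:\,m_\nu=m}\langle\psi_\nu,C^{\otimes m}\psi_\nu\rangle\ \longrightarrow\ \langle\psi,C^{\otimes m}\psi\rangle .
\]
By polarization, the matrices $C^{\otimes m}$ span all operators that commute with permutations of the legs. These include $I$ and, because $\psi$ is symmetric or antisymmetric, $\psi\psi^\top$. Thus $\sum\|\psi_\nu\|^2\to1$ and $\sum\langle\psi,\psi_\nu\rangle^2\to1$, both sums being over $m_\nu=m$.

It follows that $\psi$ is a limit of multiples of tensors $\psi_\nu$. Having tree rank at most $Nk$ is a closed condition, since there are finitely many trees. So $\psi$ has tree rank at most $Nk$. Descending from the root through larger children, we find a node with between $m/3$ and $2m/3$ leaves. If it has $j$ leaves, then $r_j\le Nk$.

\paragraph{Upper bound.} Let $U_j\subseteq(\R^N)^{\otimes j}$ be the column space of the flattening at the first $j$ legs. Then $\dim U_j=r_j$, $U_{j+1}\subseteq U_j\otimes\R^N$, and $U_m=\R\psi$. Using Appendix~\ref{app:universal}, maintain a list containing $\xi$, the $x_v$, and features with the Gram kernel of $(X^\top)^{\otimes j}u$, where $u$ runs through a basis of $U_j$.

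Passing from $j$ to $j+1$ takes $Nr_j$ tensor products, followed by linear combinations. This uses at most $c_\sigma N\max_jr_j$ rows. At $j=m$ we obtain a feature with Gram kernel $K_\psi$. Place it at one node and put zero at the others. The Gram kernel of this list lies in $\Kc_k$ for some $k\le c_\sigma\max_jr_j$, and pools to $K_\psi$. \qed

\section{Proof of Theorem~\ref{thm:samples}}

Put $b_N=\binom N{\lceil N/3\rceil}$. On $(\R^N)^{\otimes m}$, let $P=\E[\det Q\cdot Q^{\otimes m}]$ with $Q$ uniform on $O(N)$. This is the orthogonal projection onto the tensors that transform by the determinant. The following bound does not depend on $m$, which is why the theorem does not depend on depth.

\begin{lemma}\label{lem:overlap}
If $\psi$ has tree rank at most $r$, then $\|P\psi\|^2\le(r/b_N)\|\psi\|^2$.
\end{lemma}

\begin{proof}
For $m=0$ we have $P=0$, so let $m\ge1$. Define $P'$ in the same way as $P$, but averaging only over signed permutation matrices. Its range contains that of $P$, so it suffices to bound $\|P'\psi\|$.

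For a standard basis tensor and a node $a$ of the tree, let $w_a$ be the number of symbols in $\{1,\dots,N\}$ that occur an odd number of times among the legs in $a$. Call $a$ \emph{heavy} if $w_a\ge N/3$. Every coordinate reflection acts as $-1$ on the range of $P'$. This range is therefore supported on basis tensors with $w_{\rm root}=N$, and each of these has a heavy node.

List the nodes so that children precede their parents. Let $F_a$ be the projection onto the basis tensors whose first heavy node is $a$. These projections are mutually orthogonal and commute with signed permutations. Hence
\begin{equation}\label{eq:split}
\|P'\psi\|^2=\sum_a\|P'F_a\psi\|^2 .
\end{equation}
A node preceding $a$ is either contained in $a$ or disjoint from it. So $F_a$ is the tensor product of a projection on the legs in $a$ and a projection on the other legs. The flattening of $F_a\psi$ at $a$ thus has rank at most $r$. Moreover, on the range of $F_a$,
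\[
N/3\le w_a\le 2N/3 .
\]
For a leaf the upper bound holds because $w_a=1$. For any other node, $w_a$ is at most the sum of the values at its two children, neither of which is heavy.

Suppose $P'F_a\psi\ne0$, and let $\Psi$ be its flattening at $a$, scaled to unit Frobenius norm. Signed permutations preserve this tensor up to sign, so $\Psi\Psi^\top$ commutes with their action on the legs in $a$. Its top eigenspace therefore contains a joint eigenvector of the matrices $\diag(\epsilon_1,\dots,\epsilon_N)$, $\epsilon_i=\pm1$. The character of this vector is $\prod_{i\in J}\epsilon_i$ for a set $J$ with $N/3\le|J|\le2N/3$.

Permuting the symbols gives $\binom N{|J|}\ge b_N$ vectors in that eigenspace with distinct characters. Since $\operatorname{tr}\Psi\Psi^\top=1$, we get $\|\Psi\|_{\rm op}^2\le1/b_N$. A matrix of rank at most $r$ has nuclear norm at most $\sqrt r$ times its Frobenius norm, so
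\[
\|P'F_a\psi\|=\langle\Psi,F_a\psi\rangle\le\sqrt{r/b_N}\,\|F_a\psi\| .
\]
Substituting in \eqref{eq:split} and using $\sum_a\|F_a\psi\|^2\le\|\psi\|^2$ proves the lemma.
\end{proof}

Apply Proposition~\ref{prop:tree} with $\Gamma=I_N$, and set
\[
\phi_\nu=\sum_{i=1}^s\gamma_i(X_i^\top)^{\otimes m_\nu}\psi_\nu,\qquad \mu=\sum_\nu\|P\psi_\nu\|^2 .
\]
The $s$ summands of $\phi_\nu$ share the tree of $\psi_\nu$, so $\phi_\nu$ has tree rank at most $sNk$. Also $P\phi_\nu=(\gamma^\top y)P\psi_\nu$ and $\sum_\nu\|\phi_\nu\|^2=\gamma^\top\mathsf K\gamma$. Lemma~\ref{lem:overlap} and the inequality $t\varphi(t)^2\le\varphi(t)$ give
\[
\mu\,(\gamma^\top y)^2\le\frac{sNk}{b_N}\,\gamma^\top\mathsf K\gamma\le\frac{sNk}{b_N}\,\gamma^\top y .
\]
Since $\gamma^\top y\ge0$, it follows that
\[
\E[\hat f(X)\det X]=\sum_\nu\langle\phi_\nu,P\psi_\nu\rangle=\mu\,\gamma^\top y\le\frac{sNk}{b_N}.
\]
The lower bound now follows from $\E(\hat f(X)-\det X)^2\ge1-2\,\E[\hat f(X)\det X]$.

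For the last assertion, Theorems~\ref{thm:optimal} and~\ref{thm:rank} give networks whose pooled kernels converge uniformly on $O(N)\times O(N)$ to $\det X\det X'$. Their one-example interpolants $y_1\theta(X_1,\cdot)/\theta(X_1,X_1)$ converge uniformly to $\det$. \qed

\end{document}
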